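# A short proof of the rerandomization limit theorem under approximate neighborhood interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization can make a network experiment more precise by balancing auxiliary variables that themselves depend on the treatments. Zhang, Wei and Liu (2026) obtain a normal–truncated-normal limit for the Horvitz–Thompson and Hájek estimators under this design. The argument they indicate rests on limit theory for ψ-dependent networks. In this paper, we give a short direct proof in their setting of independent treatments, local exposures, overlap, bounded variables and a nondegenerate limiting covariance. Its central step is one identity for a characteristic function. Of their three rate conditions, we keep the one on neighborhood growth, relax the one on interference decay, and do not use the one on quadruples of units. Under their high-dimensional conditions, and provided the Lasso minimizer exists, the same step and an elementary maximal inequality give the normal limit of their Lasso-adjusted estimator, with or without fixed-dimensional rerandomization.

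## 1 Introduction

A randomized experiment can be made more precise by discarding assignments that leave predictive variables poorly balanced. Morgan and Rubin (2012) formalized this practice with the Mahalanobis distance. Li, Ding and Rubin (2018) showed that the difference in means then behaves like the sum of a normal variable and an independent truncated-normal variable. Both papers exclude interference between units.

In a network experiment, however, an outcome may respond to every treatment in the population. Leung (2022a) made this setting tractable through approximate neighborhood interference (ANI), under which distant treatments have little influence. Zhang, Wei and Liu (2026), henceforth ZWL, propose rerandomization under ANI with assignment-dependent auxiliary variables. Their Theorem 1, our main subject, gives the limiting distribution of the Horvitz–Thompson (HT) and Hájek estimators. In related work, Yuan, Li and Li (2026) study rerandomization for the expected average treatment effect, assuming sparse or decaying dependence and convergence of the estimators' normalized exact covariance.

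The posted version of ZWL omits proofs. It indicates a route that extends the central limit theorem (CLT) of Gao and Ding (2025) and then conditions as in Li, Ding and Rubin (2018). The work lies in the CLT, which has two layers. Leung (2022a) shows that ANI implies ψ-dependence, a family of covariance inequalities for Lipschitz functions of separated groups of units. Kojevnikov, Marmer and Song (2021) prove a CLT for ψ-dependent arrays, using covariance bounds for products, estimates for the solution of Stein's equation, and a variance calculation over quadruples of units. The Hájek estimator needs a further argument: the acceptance rule uses its exact covariance, which a CLT does not control.

We replace this chain by a direct calculation. The paper makes three contributions.

First, we prove the required CLT from scratch. Conditioning each summand on nearby treatments makes distant summands exactly independent. A single identity then shows that the characteristic function almost solves the Gaussian differential equation. The proof uses no ψ-dependence, no solution of Stein's equation and no count of quadruples.

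Second, we linearize the Hájek estimator in mean square by applying the bounded differences inequality to its denominator. This gives its limiting distribution and the limit of its exact covariance together. Theorem 1 of ZWL then follows in full.

Third, we recover their limit theorems for Lasso adjustment, namely their Theorem 4 and the distributional assertion of their Theorem 6. We use their conditions and make explicit that the Lasso minimizer must exist. One maximal inequality takes the place of their separate concentration results.

The individual devices are known. Conditioning on nearby inputs is standard for near-epoch dependence (Jenish and Prucha, 2012), and Leung (2022b) uses it for spatial experiments. Deleting the neighborhoods of one and of two indices is the decomposition of Barbour, Karoński and Ruciński (1989). The differential-equation method is due to Tikhomirov (1980). Eichelsbacher and Rednoß (2023) combine these last two ideas, and our identity (7) is a form of their Lemma 3.3. What we add is the observation that ZWL's assumptions allow the conditioning to be done once, at the outset, after which this identity suffices.

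Section 2 fixes notation. Section 3 states the rerandomization theorem, and Section 4 treats the Lasso. Section 5 discusses scope. Appendix A contains the entire proof of the rerandomization theorem, and Appendix B contains the proofs for Section 4.

## 2 Framework and notation

Units $1,\dots,n$ are the vertices of a fixed undirected network with path distance $\ell$. Write
$$\mathcal N(i,r)=\{j:\ell(i,j)\le r\},\qquad M_n(r,k)=n^{-1}\sum_i|\mathcal N(i,r)|^k.$$
The treatment vector $D\in\{0,1\}^n$ has independent coordinates, and $D_A$ is its restriction to a set $A$. The analysis is design-based, so nothing else is random.

Unit $i$ has an outcome $Y_i(D)\in\mathbb R$, auxiliary variables $G_i(D)\in\mathbb R^{L_G}$, and an exposure $T_i(D)$ in a fixed finite set $\mathcal T$. Put $W_i=(Y_i,G_i^\top)^\top$ and
$$\pi_i(t)=\mathbb P(T_i=t),\quad \omega_i(t)=\frac{\mathbf 1\{T_i=t\}}{\pi_i(t)},\quad \mu_i(t)=\mathbb E(W_i\mid T_i=t),\quad \mu(t)=\frac1n\sum_i\mu_i(t).$$
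The two estimators of $\mu(t)$ are
$$\hat\mu_{\rm HT}(t)=\frac1n\sum_i\omega_i(t)W_i,\qquad \hat\mu_{\rm Haj}(t)=\frac{\hat\mu_{\rm HT}(t)}{\hat1(t)},\qquad\text{where }\ \hat1(t)=\frac1n\sum_i\omega_i(t).$$
We set $0/0=0$; any bounded convention works equally well. From now on $\hat\mu$ is either one of these estimators. Omitting the argument $t$ means stacking over $\mathcal T$.

Let $Q$ be a fixed $F\times|\mathcal T|$ contrast matrix of full row rank. Let $R$ be the matrix that applies $Q$ to each of the $1+L_G$ variables, listing the outcome contrasts first. It also has full row rank. With $p=FL_G$, the effects and their estimators are
$$(\tau,\tau_G)=R\mu,\qquad(\hat\tau,\hat\tau_G)=R\hat\mu\qquad\text{in }\mathbb R^F\times\mathbb R^p.$$
Rerandomization with threshold $a>0$ conditions on the event
$$M(D,G)=(\hat\tau_G-\tau_G)^\top\{\operatorname{Cov}(\hat\tau_G)\}^{-1}(\hat\tau_G-\tau_G)\le a.$$
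Throughout, $C$ denotes constants that do not depend on $n$, and $\rightsquigarrow$ denotes weak convergence.

## 3 Rerandomization

### 3.1 Regularity conditions and covariance construction

In this section $L_G$ is fixed. Define the centered influence vectors
$$Z_i(t)=\begin{cases}\omega_i(t)W_i-\mu_i(t)&\text{(HT)},\\ \omega_i(t)\{W_i-\mu(t)\}-\{\mu_i(t)-\mu(t)\}&\text{(Hájek)}.\end{cases}$$
Let $\bar Z=n^{-1}\sum_iZ_i$, $\Sigma_n=\operatorname{Cov}(\sqrt n\bar Z)$ and $V_n=R\Sigma_nR^\top$. Form $D^{(i,r)}$ from $D$ by independently redrawing the treatments outside $\mathcal N(i,r)$. The ANI coefficient is
$$\theta_{n,r}=\max_i\max\bigl\{\mathbb E|Y_i(D)-Y_i(D^{(i,r)})|,\ \mathbb E\|G_i(D)-G_i(D^{(i,r)})\|_\infty\bigr\}.$$

**Assumption 1 (Local exposure).** For a fixed $K$, each $T_i$ is a function of $D_{\mathcal N(i,K)}$.

**Assumption 2 (Overlap).** For a fixed $\underline\pi>0$, all $\pi_i(t)\ge\underline\pi$.

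**Assumption 3 (Boundedness).** The norms $\|W_i(d)\|_\infty$ are bounded uniformly in $n$, $i$ and $d$.

**Assumption 4 (Weak dependence).** The matrix $\Sigma_n$ has a positive-definite limit, and there are radii $r_n\ge K$ with
$$M_n(2r_n,2)=o(\sqrt n),\qquad n\,\theta_{n,r_n}\to0.$$

**Remark 1.** Assumptions 1–5 of ZWL imply these conditions. Their first three assumptions give ours directly. Their Assumption 5 includes the positive-definite limit of $\Sigma_n$, so the variance factors in its rate conditions converge to positive constants. Its second and third rate conditions therefore say that, for some integers $m_n\to\infty$ and some $\epsilon_0\in(0,1)$,
$$M_n(m_n,2)=o(\sqrt n),\qquad n^{3/2}\theta_{n,r_n}^{1-\epsilon_0}\to0,\qquad\text{where }r_n=\lceil m_n/2\rceil-1.$$
We have $2r_n\le m_n$, and eventually $r_n\ge K$ and $\theta_{n,r_n}\le\theta_{n,r_n}^{1-\epsilon_0}$. Assumption 4 follows. We use neither their Assumption 4 nor their first rate condition, which concerns the sets of quadruples $\mathcal H_n(s,m_n)$.

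### 3.2 Asymptotic distribution and precision improvement

For vectors $U_1,\dots,U_n$ that are functions of $D$, define the localization error
$$\delta_r(U)=\max_j\mathbb E\bigl\|U_j-\mathbb E(U_j\mid D_{\mathcal N(j,r)})\bigr\|_\infty.$$

**Lemma 1.** *Let $U_1,\dots,U_n$ be centered functions of the independent treatments $D$, with $\|U_j\|_\infty\le c$. Put $S=n^{-1/2}\sum_jU_j$.*

*(a) If the $U_j$ are scalar, then for every $r\ge0$,*
$$\bigl|\mathbb Ee^{\mathrm iS}-e^{-\operatorname{Var}(S)/2}\bigr|\le\frac{3c^3M_n(2r,2)}{2\sqrt n}+(\sqrt n+cn)\,\delta_r(U).\tag{1}$$

*(b) Suppose that $c$ and the dimension are fixed, that $\operatorname{Cov}(S)\to\Omega$, and that some radii $r_n$ satisfy $M_n(2r_n,2)=o(\sqrt n)$ and $n\delta_{r_n}(U)\to0$. Then $S\rightsquigarrow N(0,\Omega)$.*

The two terms in (1) match the two rates in Assumption 4. Let $V=\lim V_n\succ0$, with blocks $V_{\tau\tau}$, $V_{\tau G}$, $V_{G\tau}$ and $V_{GG}$.

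**Proposition 1.** *Under Assumptions 1–4, the vector $\sqrt n(\hat\tau-\tau,\hat\tau_G-\tau_G)$ converges weakly to $N(0,V)$, and its covariance matrix converges to $V$.*

The second assertion is what permits the exact covariance in the acceptance rule. To state the main theorem, write
$$V^p=V_{\tau G}V_{GG}^{-1}V_{G\tau},\qquad V^v=V_{\tau\tau}-V^p,\qquad v_{p,a}=\frac{\mathbb P(\chi^2_{p+2}\le a)}{\mathbb P(\chi^2_p\le a)}.$$
Let $\varepsilon\sim N(0,I_F)$. Independently, let $\zeta_{p,a}$ be a standard normal vector in $\mathbb R^p$ conditioned to have squared length at most $a$.

**Theorem 1** (ZWL, Theorem 1). *Under Assumptions 1–4, for either estimator and every fixed $a\in(0,\infty)$,*
$$\bigl\{\sqrt n(\hat\tau-\tau)\mid M(D,G)\le a\bigr\}\rightsquigarrow(V^v)^{1/2}\varepsilon+V_{\tau G}V_{GG}^{-1/2}\zeta_{p,a}.\tag{2}$$
*The limit has covariance $V_{\tau\tau}-(1-v_{p,a})V^p\preceq V_{\tau\tau}$.*

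ZWL write the right side of (2) with the blocks of $V_n$ and assert that the two sides have the same limit. This is equivalent because $V_n\to V\succ0$. By Remark 1, Theorem 1 covers every case of their statement.

## 4 High-dimensional adjustment

### 4.1 Row-wise Lasso and regularity conditions

We now let $p$ grow with $n$ and no longer impose Assumption 4. Split $RZ_i=(Z_i^\tau,Z_i^G)$. For a bandwidth $b_n\ge0$, let
$$\mathcal P=\{(i,j):\ell(i,j)\le b_n\},\qquad \hat V_{GG}=\frac1n\sum_{(i,j)\in\mathcal P}Z_i^G(Z_j^G)^\top.$$
Let $\hat v_f$ estimate column $f$ of $V_{n,G\tau}$. ZWL use a similar sum over $\mathcal P$, but its form matters here only through Assumption 6. Their estimator is $\hat\tau^{\rm lasso}=\hat\tau-\hat B(\hat\tau_G-\tau_G)$, where row $f$ of $\hat B$ is
$$\hat\beta_f\in\arg\min_{\beta\in\mathbb R^p}\bigl\{\beta^\top\hat V_{GG}\beta-2\beta^\top\hat v_f+\lambda_f\|\beta\|_1\bigr\},\qquad\lambda_f>0.\tag{3}$$

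Choose radii $r_n\ge K$ and put $\Delta_n=\max_i|\mathcal N(i,2r_n)|$. Let $\Delta_n^{\rm pair}$ be the maximum, over $(i,j)\in\mathcal P$, of the number of $(k,l)\in\mathcal P$ for which the sets $\{i,j\}$ and $\{k,l\}$ are at distance at most $2r_n$. Define
$$\rho_{G,n}=\sqrt{\frac{\Delta_n\log(ep)}n}+\theta_{n,r_n},$$
$$\rho_n=\sqrt{\frac{M_n(b_n,1)\Delta_n^{\rm pair}\log(ep)}n}+M_n(b_n,1)\theta_{n,r_n}+\|\mathbb E\hat V_{GG}-V_{n,GG}\|_{\max},$$
where $\|\cdot\|_{\max}$ is the largest absolute entry. Since $\mathcal P$ contains every pair $(i,i)$, we have $\rho_{G,n}\le\rho_n$.

**Assumption 5 (Sparse projection and compatibility).** A deterministic matrix $B$, with rows $\beta_f$ supported on sets $J_f$, satisfies $\|V_{n,\tau G}-BV_{n,GG}\|_{\max}\to0$. Put $s_n=1\vee\max_f|J_f|$ and $\kappa_n=1+\max_f\|\beta_f\|_1$. For a fixed $\phi_0>0$ and every $f$,
$$h^\top V_{n,GG}h\ge\phi_0^2\|h_{J_f}\|_1^2/s_n\quad\text{whenever}\quad\|h_{J_f^c}\|_1\le3\|h_{J_f}\|_1.$$

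**Assumption 6 (Penalty).** With $\lambda_n=\max_f\lambda_f$,
$$\kappa_n\rho_n=O(\lambda_n),\qquad s_n\lambda_n\to0,\qquad\sqrt n\,s_n\lambda_n\rho_{G,n}\to0.$$
With probability tending to one, the minima in (3) are attained and $\lambda_f\ge4\|\hat v_f-\hat V_{GG}\beta_f\|_\infty$ for every $f$.

**Assumption 7 (Projected array).** Let $H$ be a deterministic set of $q$ auxiliary contrasts, with $q\ge0$ fixed. The array $\xi_i=(Z_i^\tau-BZ_i^G,(Z_i^G)_H)$ satisfies the hypotheses of Lemma 1(b), with radii of its own and with $\Omega\succ0$.

**Remark 2.** ZWL presuppose attainment in (3) when they define their estimator. Apart from this, Assumptions 5 and 6 follow from their Assumptions 7–11, because $\rho_n$ is at most their $\rho_{V,n}$ and their penalty event implies ours by the triangle inequality.

Their Assumption 13 imposes their Assumptions 3–5 on $\xi_i$, which gives Assumption 7 as in Remark 1. This remains true if their rate condition is read with the ANI coefficient of $W_i$ in place of that of $\xi_i$. In that case (8) below gives $\delta_r(\xi)\le C\kappa_n\theta_{n,r}$, and $\kappa_n/\sqrt n\le\kappa_n\rho_n\to0$, so the condition $n^{3/2}\theta_{n,r}\to0$ suffices.

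### 4.2 Concentration and asymptotic normality

**Lemma 2.** *Let $U_\alpha$ and $U_\alpha'$, for $\alpha$ in a finite set $I$, be $\mathbb R^d$-valued functions of $D$. Suppose that $U'_\alpha$ depends only on $D_{A_\alpha}$, that $\|U'_\alpha\|_\infty\le c$, and that $\mathbb E\|U_\alpha-U'_\alpha\|_\infty\le\delta$. Suppose also that each $A_\alpha$ meets $A_{\alpha'}$ for at most $\Delta-1$ indices $\alpha'\ne\alpha$. Then*
$$\mathbb E\Bigl\|\sum_\alpha(U_\alpha-\mathbb EU_\alpha)\Bigr\|_\infty\le c\sqrt{2\Delta|I|\log(2d)}+2|I|\delta.\tag{4}$$

Because the index set is arbitrary, Lemma 2 handles sums over units and sums over pairs alike.

**Theorem 2** (ZWL, Theorem 4 and the limit law in Theorem 6). *Under Assumptions 1–3 and 5–7, for either estimator,*
$$\sqrt n(\hat\tau^{\rm lasso}-\tau)\rightsquigarrow N(0,\Omega_{11}),\tag{5}$$
*where $\Omega_{11}$ is the leading $F\times F$ block of $\Omega$. If $q\ge1$ and $a>0$ is fixed, then (5) also holds conditionally on*
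$$n(\hat\tau_G-\tau_G)_H^\top V_{n,HH}^{-1}(\hat\tau_G-\tau_G)_H\le a,$$
*where $V_{n,HH}$ is the submatrix of $V_{n,GG}$ indexed by $H$.*

The matrix $\Omega_{11}$ is the limit of the oracle covariance by which ZWL standardize, so (5) gives their form of the conclusion.

## 5 Discussion

The proof is short for two reasons. The decay already assumed in the ANI literature is fast enough to localize all summands at once without changing the limiting variance. After localization, the quadratic term in (7) can be bounded pair by pair, so its variance is never computed. That variance is the source of the condition on quadruples.

Independent treatments are essential to our argument, as is boundedness for the estimates in the form given here. We therefore do not reprove the more general theorem of Kojevnikov, Marmer and Song (2021). We also do not treat ZWL's results that rest on consistent covariance estimation, namely their Theorems 2, 3 and 5 and the remaining assertions of Theorem 6. A comparably short proof for stratified or completely randomized designs would be useful.

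## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Put $X_j=n^{-1/2}\mathbb E(U_j\mid D_{\mathcal N(j,r)})$, $X=\sum_jX_j$ and $\sigma^2=\mathbb EX^2$. The $X_j$ are centered and bounded by $b=c/\sqrt n$. Since $\mathbb E|S-X|\le\sqrt n\,\delta_r(U)$ and $|S+X|\le2c\sqrt n$,
$$|\mathbb Ee^{\mathrm iS}-\mathbb Ee^{\mathrm iX}|\le\sqrt n\,\delta_r(U),\qquad|e^{-\operatorname{Var}(S)/2}-e^{-\sigma^2/2}|\le\tfrac12\mathbb E|S^2-X^2|\le cn\,\delta_r(U).\tag{6}$$

It remains to compare $\varphi(u)=\mathbb Ee^{\mathrm iuX}$ at $u=1$ with $e^{-\sigma^2/2}$. Write
$$N_j=\mathcal N(j,2r),\qquad \nu_j=|N_j|,\qquad\Lambda_j=\sum_{l\in N_j}X_l,\qquad\Lambda_{jk}=\sum_{l\in N_j\cup N_k}X_l.$$
Balls of radius $r$ whose centers are more than $2r$ apart are disjoint. Hence $X_j$ is independent of $X-\Lambda_j$, and $X_jX_k$ is independent of $X-\Lambda_{jk}$. In particular, $\sigma^2=\sum_j\mathbb E(X_j\Lambda_j)$. We claim that
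$$\begin{aligned}\varphi'(u)+u\sigma^2\varphi(u)={}&\mathrm i\sum_j\mathbb E\bigl[X_je^{\mathrm iuX}(1-e^{-\mathrm iu\Lambda_j}-\mathrm iu\Lambda_j)\bigr]\\&-u\sum_j\sum_{k\in N_j}\mathbb E\bigl[\{X_jX_k-\mathbb E(X_jX_k)\}e^{\mathrm iuX}(1-e^{-\mathrm iu\Lambda_{jk}})\bigr].\end{aligned}\tag{7}$$
Indeed, the terms containing $e^{-\mathrm iu\Lambda_j}$ or $e^{-\mathrm iu\Lambda_{jk}}$ have mean zero by independence. On the right, the first line thus equals $\varphi'(u)+u\sum_j\mathbb E(X_j\Lambda_je^{\mathrm iuX})$, and the second equals $u\sigma^2\varphi(u)-u\sum_j\mathbb E(X_j\Lambda_je^{\mathrm iuX})$.

Now use $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$ and $|1-e^{-\mathrm ix}|\le|x|$. The right side of (7) has modulus at most
$$u^2b^3\Bigl\{\frac12\sum_j\nu_j^2+2\sum_j\sum_{k\in N_j}(\nu_j+\nu_k)\Bigr\}=\frac92u^2b^3\sum_j\nu_j^2,$$
where the equality holds because $k\in N_j$ if and only if $j\in N_k$. Therefore
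$$|\varphi(1)-e^{-\sigma^2/2}|=\Bigl|\int_0^1e^{-\sigma^2(1-u^2)/2}\{\varphi'(u)+u\sigma^2\varphi(u)\}\,du\Bigr|\le\frac32b^3\sum_j\nu_j^2=\frac{3c^3M_n(2r,2)}{2\sqrt n}.$$
Together with (6), this proves (a). For (b), apply (a) to $w^\top U_j$ for each fixed $w$ and use Lévy's continuity theorem. ∎

### A.2 Proof of Proposition 1

The $Z_i$ are centered and uniformly bounded. For $r\ge K$, replacing $D$ by $D^{(i,r)}$ leaves $\omega_i(t)$ unchanged. Also, $\mathbb E(Z_i\mid D_{\mathcal N(i,r)})=\mathbb E\{Z_i(D^{(i,r)})\mid D\}$. Jensen's inequality gives
$$\delta_r(Z)\le\max_i\mathbb E\|Z_i(D)-Z_i(D^{(i,r)})\|_\infty\le2\theta_{n,r}/\underline\pi.\tag{8}$$
By Lemma 1(b), $\sqrt nR\bar Z\rightsquigarrow N(0,V)$, and its covariance $V_n$ tends to $V$. Both assertions therefore follow once we show that
$$n\,\mathbb E\|\hat\mu(t)-\mu(t)-\bar Z(t)\|_2^2\to0\quad\text{for each }t.\tag{9}$$

For HT, the remainder in (9) is zero. For Hájek, it is uniformly bounded, because $\hat\mu(t)$ is zero or a convex combination of the $W_i$. Moreover, $\bar Z(t)=\hat\mu_{\rm HT}(t)-\hat1(t)\mu(t)$, so
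$$\hat\mu(t)-\mu(t)-\bar Z(t)=\{\hat1(t)^{-1}-1\}\bar Z(t)\quad\text{when }\hat1(t)>0.\tag{10}$$

We use the bounded differences inequality (McDiarmid, 1989): if changing coordinate $j$ changes $g$ by at most $c_j$, then $\mathbb P\{|g(D)-\mathbb Eg(D)|>x\}\le2\exp(-2x^2/\sum_jc_j^2)$. The function $\hat1(t)$ has mean one, and we may take $c_j=|\mathcal N(j,K)|/(n\underline\pi)$. For large $n$, Assumption 4 gives $M_n(K,2)\le\sqrt n$, so
$$\mathbb P\{|\hat1(t)-1|>n^{-1/8}\}\le2\exp(-2\underline\pi^2n^{1/4}).$$
Use boundedness on this event and (10) off it. For large $n$, the left side of (9) is at most
$$4n^{-1/4}\operatorname{tr}\Sigma_n+Cn\exp(-2\underline\pi^2n^{1/4}),$$
which tends to zero. ∎

### A.3 Proof of Theorem 1

This step is the conditioning argument of Li, Ding and Rubin (2018). Put $x_n=\sqrt n(\hat\tau-\tau)$, $y_n=\sqrt n(\hat\tau_G-\tau_G)$ and $\Gamma_n=\operatorname{Cov}(y_n)$. By Proposition 1, $(x_n,y_n)\rightsquigarrow N(0,V)$ and $\Gamma_n\to V_{GG}\succ0$. For large $n$, let $z_n=\Gamma_n^{-1/2}y_n$, so that $M(D,G)=\|z_n\|_2^2$. Slutsky's theorem and a comparison of covariances give
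$$(x_n,z_n)\rightsquigarrow(x,z),\qquad x=(V^v)^{1/2}\varepsilon+V_{\tau G}V_{GG}^{-1/2}z,$$
where $z\sim N(0,I_p)$ is independent of $\varepsilon$. The sphere $\|z\|_2^2=a$ has probability zero. Hence, for bounded continuous $g$,
$$\mathbb E\bigl[g(x_n)\mathbf 1\{\|z_n\|_2^2\le a\}\bigr]\to\mathbb E\bigl[g(x)\mathbf 1\{\|z\|_2^2\le a\}\bigr].$$
Dividing by the case $g=1$, whose limit is positive, proves (2).

By rotational symmetry, $\zeta_{p,a}$ has mean zero and covariance $p^{-1}\mathbb E(\chi_p^2\mid\chi_p^2\le a)I_p$. The chi-squared densities satisfy $sf_p(s)=pf_{p+2}(s)$, so this covariance is $v_{p,a}I_p$, as in Morgan and Rubin (2012). The limit in (2) thus has covariance $V^v+v_{p,a}V^p=V_{\tau\tau}-(1-v_{p,a})V^p$. Finally, $V^p\succeq0$, and $v_{p,a}\le1$ because $\chi^2_{p+2}$ is stochastically larger than $\chi^2_p$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 2

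Replacing every $U_\alpha$ by $U'_\alpha$ costs at most $2|I|\delta$. We then use coloring, as in Janson (2004). A greedy choice splits $I$ into at most $\Delta$ classes, within each of which the sets $A_\alpha$ are disjoint and the $U'_\alpha$ are independent.

For $m$ independent vectors in $[-c,c]^d$, the centered sum has expected maximum norm at most $c\sqrt{2m\log(2d)}$ (Boucheron, Lugosi and Massart, 2013, Lemma 2.2 and Section 2.5). Summing over the classes and applying Cauchy–Schwarz gives (4). ∎

### B.2 Proof of Theorem 2

*Concentration.* Let $Z_i'=\mathbb E(Z_i\mid D_{\mathcal N(i,r_n)})$, and let $Z_i'^G$ be the auxiliary block of $RZ_i'$. Note that $\|Rx\|_\infty\le C\|x\|_\infty$ uniformly in $p$. We apply Lemma 2 twice:

- Over units, approximate $(Z_i,\omega_i)$ by $(Z_i',\omega_i)$, with $A_i=\mathcal N(i,r_n)$ and $\Delta=\Delta_n$.
- Over the $nM_n(b_n,1)$ pairs in $\mathcal P$, approximate $Z_i^G(Z_j^G)^\top$ by $Z_i'^G(Z_j'^G)^\top$, with sets $A_i\cup A_j$ and $\Delta=\Delta_n^{\rm pair}$.

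In both cases $c\le C$, $\log(2d)\le C\log(ep)$, and $\delta\le C\theta_{n,r_n}$ by (8), which uses only Assumptions 1–3. Thus
$$\|\bar Z\|_\infty+\max_t|\hat1(t)-1|=O_{\mathbb P}(\rho_{G,n}),\qquad\|\hat V_{GG}-V_{n,GG}\|_{\max}=O_{\mathbb P}(\rho_n).\tag{11}$$
Assumption 6 gives $s_n\rho_n\to0$, and hence $\rho_{G,n}\to0$. By (10), or trivially for HT,
$$\|\hat\mu-\mu-\bar Z\|_\infty=O_{\mathbb P}(\rho_{G,n}^2),\qquad\|\hat\tau_G-\tau_G\|_\infty=O_{\mathbb P}(\rho_{G,n}).\tag{12}$$

*Coefficients.* We use the usual Lasso argument (Bühlmann and van de Geer, 2011, Chapter 6) on the event in Assumption 6. A finite minimum in (3) forces $\hat V_{GG}\succeq0$. Put $h=\hat\beta_f-\beta_f$ and $J=J_f$. Comparing the objective at $\hat\beta_f$ and $\beta_f$ gives
$$0\le h^\top\hat V_{GG}h\le\frac{\lambda_f}2\|h\|_1+\lambda_f(\|h_J\|_1-\|h_{J^c}\|_1)=\frac{\lambda_f}2(3\|h_J\|_1-\|h_{J^c}\|_1).$$
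So Assumption 5 applies to $h$, and $\|h\|_1\le4\|h_J\|_1$. By (11), with probability tending to one,
$$\frac32\lambda_f\|h_J\|_1\ge h^\top\hat V_{GG}h\ge\Bigl(\frac{\phi_0^2}{s_n}-16\|\hat V_{GG}-V_{n,GG}\|_{\max}\Bigr)\|h_J\|_1^2\ge\frac{\phi_0^2}{2s_n}\|h_J\|_1^2.$$
On this event, $\|\hat\beta_f-\beta_f\|_1\le12s_n\lambda_n/\phi_0^2$.

*Limit.* Combining this bound with (12) and Hölder's inequality gives
$$\sqrt n\bigl(\hat\tau^{\rm lasso}-\tau,\ (\hat\tau_G-\tau_G)_H\bigr)=n^{-1/2}\sum_i\xi_i+O_{\mathbb P}\bigl(\sqrt n\,\kappa_n\rho_{G,n}^2+\sqrt n\,s_n\lambda_n\rho_{G,n}\bigr).$$
Since $\kappa_n\rho_{G,n}\le\kappa_n\rho_n=O(\lambda_n)$, the remainder is $o_{\mathbb P}(1)$. By Lemma 1(b), the left side converges weakly to $N(0,\Omega)$, which proves (5).

The off-diagonal block of $\Omega$ is the limit of a submatrix of $V_{n,\tau G}-BV_{n,GG}$, so it is zero. Its last diagonal block is $\lim V_{n,HH}$. The argument of Section A.3, with $\Omega$ in place of $V$ and $\Gamma_n=V_{n,HH}$, now gives the conditional assertion. ∎
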